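# A Short Proof of the Lower Bounds for the Two-Stage Stochastic Knapsack Problem, with a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kosuch and Lisser gave lower bounds on the value of a first-stage decision in the two-stage stochastic knapsack problem, one for general items and one for items of similar weight. We derive both from a single greedy rule: pack whatever fits, and try the lightest item last. The same few lines treat underload and overload, with no analysis of an optimal second-stage solution.

The original bounds fail when the capacity is far above the total weight of all items. We prove them for independent weights with finite positive means and with an explicit correction, which is zero if the total weight is almost surely at least the capacity. For unbounded weights, such as normal ones, the general bound also carries an explicit tail term. As in the original, the bound for similar items requires the ratio of any two weights to be bounded.

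## 1 Introduction

In the knapsack problem one selects items of largest total reward subject to a limit on their total weight (see [7]). When the weights are random and the selection is made before they are observed, the limit may be exceeded. One can then bound the probability of an overload ([5],[8]), charge a penalty for it ([3]), or let a second decision repair the first. Recent work on the last approach, with finitely many scenarios, can be found in [4].

Kosuch and Lisser [9] study a two-stage model with independent normal weights, in which whole items are added after an underload and removed after an overload. Their main result consists of two computable lower bounds on the value of a given first-stage decision. These are their Proposition 4.6 for general items and their Proposition 4.15 for similar items, which contains their Proposition 4.14. All numbers and comments below refer to the manuscript of January 2010; we have not compared it with the journal version.

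The proof in [9], the only earlier one known to us, estimates the capacity left unused by an optimal second-stage solution in four separate situations: underload or overload, with general or similar items. For similar items it uses an exchange argument, and in the underload case the rewards must first be made equal. Two further claims, argued by comparing conditional expectations, lead to expected values.

Our aim is to replace these steps by one lemma. A lower bound needs only a feasible second-stage decision, so we choose one that is easy to analyze. If the available weights are positive, with minimum $m$ and maximum $M$, greedy packing with the lightest item last either takes every item or leaves less than
$$\max\{m,\,M-m\}$$
unused. This number is at most $M$, which gives the general bound. It is at most $(k-1)m$ when $M\le km$ and $k\ge2$, which gives the bound for similar items. The two claims are not needed, because the random variables in them are independent.

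The possibility that every item fits is overlooked in [9], and the printed inequalities can be false when it occurs. We account for it by one additive term. We also show that, for positive weights, this term can be dropped whenever the estimates of the unused capacity in [9] are valid.

The ingredients are classical. It is a standard fact that greedy packing, if it refuses an item, wastes less than the largest weight (see e.g. [1, Claim 4.14]). Controlling gaps between subset sums by subtracting smaller terms from a larger one goes back to Kakeya [6]; see also [2] and [10, subsection 4.1.1]. The two terms of the maximum above correspond to the two cases in the proof of [9, Lemma 4.7]. The final discretization and averaging steps are also those of [9]. Our contribution is the unified argument and the correction. No result of the cited works is used in the proofs.

Section 2 describes the model. Section 3 contains the whole proof, with general items in subsection 3.2 and similar items in subsection 3.3. Section 4 examines the correction.

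## 2 Mathematical formulation

The knapsack has capacity $c>0$. The weights $\chi_1,\dots,\chi_n$ are independent real random variables with finite means $\mu_i>0$. Negative values are allowed, so that normal weights are covered exactly. Per unit of weight, item $i$ earns $r_i$ if it is packed in the first stage, earns $\bar r_i$ if it is added in the second, and costs $d$ if it is removed. Here $0<\bar r_i<r_i\le d$, and we put $\rho=\min_i\bar r_i$.

Let $S$ be the set of first-stage items and $\bar S$ its complement. Both are assumed nonempty, as the formulas of [9] require. We write $[t]^+=\max\{t,0\}$ and
$$X=\sum_{i\in S}\chi_i,\qquad W=\sum_{i=1}^n\chi_i,\qquad \tilde p=\mathbb P\{X\le c\}.$$

**The Two-Stage Stochastic Knapsack Problem (TSKP).** Once the weights are known, the second-stage value is
$$
\mathcal Q=
\begin{cases}
\max\Big\{\sum_{i\in T}\bar r_i\chi_i \;:\; T\subseteq\bar S,\ X+\sum_{i\in T}\chi_i\le c\Big\} & \text{if } X\le c \text{ (underload)},\\[2mm]
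\max\Big\{-d\sum_{i\in T}\chi_i \;:\; T\subseteq S,\ X-\sum_{i\in T}\chi_i\le c\Big\} & \text{if } X> c \text{ (overload)}.
\end{cases}
$$
It is integrable, since $|\mathcal Q|\le d\sum_i|\chi_i|$. The task is to maximize
$$F(S)=\sum_{i\in S}r_i\mu_i+\mathbb E[\mathcal Q],$$
possibly under a constraint $\tilde p\ge p$. That constraint plays no role in the proofs.

The bounds of [9] all have the form
$$V(u,v)=\sum_{i\in S}r_i\mu_i+\rho\Big(\mathbb E\big[[c-X]^+\big]-\tilde p\,u\Big)-d\Big(\mathbb E\big[[X-c]^+\big]+v\Big),$$
where $u$ and $v$ account for the capacity left unused after an underload and an overload. The function $V$ is nonincreasing in both arguments. Our correction is $\rho\delta$, where
$$\delta=\mathbb E\big[[c-W]^+\big].$$

## 3 Computing lower bounds for the TSKP

For a nonempty set $A$ of items, define
$$m_A=\min_{i\in A}\chi_i,\qquad M_A=\max_{i\in A}\chi_i,\qquad g_A=\max\big\{m_A,\ M_A-[m_A]^+\big\}.$$
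Thus $m_A\le g_A\le M_A$, and $g_A>0$ whenever $M_A>0$.

### 3.1 Lower bound on the second-stage value

**Lemma 3.1.** *Fix a realization of the weights. Let $(A,\lambda)=(\bar S,\rho)$ in an underload and $(A,\lambda)=(S,d)$ in an overload. Then*
$$\mathcal Q\ \ge\ \lambda\,(c-X-g_A)-\rho\,[c-W]^+, \tag{1}$$
*and the inequality is strict if $M_A>0$.*

*Proof.* In an underload start from the knapsack containing $S$, and in an overload from the empty knapsack. Go through the items of $A$ that have positive weight, a lightest one last, and pack each item that fits. In an overload, the items of $S$ that were not put back are the ones we remove. This decision is feasible, so its final load $L\le c$ satisfies
$$\mathcal Q\ge\lambda(L-X).$$
It remains to bound the unused capacity $c-L$.

*Some item is refused.* At that moment the free space is less than $M_A$, and it never increases. If $m_A\le0$, this already gives $c-L<M_A=g_A$. If $m_A>0$, the last item has weight $m_A$. Either it is refused, and $c-L<m_A$, or it is packed after the refusal, and $c-L<M_A-m_A$. Hence $c-L<g_A$, and (1) holds strictly.

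*No item is refused.* Then $X\le L\le c$, so we are in an underload and $\lambda=\rho$. Only the nonpositive weights of $A$ are left out, so $W-L\le\min\{0,m_A\}\le g_A$. The last inequality is strict if $M_A>0$. Adding $c-W\le[c-W]^+$ gives $c-L\le g_A+[c-W]^+$, and (1) follows with the stated strictness. □

**Proposition 3.2.** *We have*
$$F(S)>V\Big(\mathbb E[g_{\bar S}],\ \mathbb E\big[\mathbb 1_{\{X>c\}}\,g_S\big]\Big)-\rho\delta .$$

*Proof.* Written out, (1) is
$$\mathcal Q\ge\rho\Big([c-X]^+-\mathbb 1_{\{X\le c\}}\,g_{\bar S}\Big)-d\Big([X-c]^++\mathbb 1_{\{X>c\}}\,g_S\Big)-\rho[c-W]^+ .$$
Take expectations. Since $X$ and $g_{\bar S}$ depend on disjoint sets of items, $\mathbb E[\mathbb 1_{\{X\le c\}}g_{\bar S}]=\tilde p\,\mathbb E[g_{\bar S}]$. An overload forces $M_S>0$, so (1) is strict whenever $M_{\bar S}>0$. That event has positive probability because the means are positive. □

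Both bounds of [9] now follow by estimating $g_A$.

### 3.2 Lower bound for general items

Let $\Phi_i$ be the distribution function of $\chi_i$, so that $\Phi^A_{\max}=\prod_{i\in A}\Phi_i$ is that of $M_A$. Fix $\beta>0$. Partition $(-\infty,\beta]$ into finitely many intervals $(\alpha_j,\beta_j]$, and $(c/|S|,\beta]$ into finitely many intervals $(\alpha^c_j,\beta^c_j]$. The second partition is empty if $c/|S|\ge\beta$. Put
$$D=\sum_j\beta_j\big(\Phi^{\bar S}_{\max}(\beta_j)-\Phi^{\bar S}_{\max}(\alpha_j)\big),\qquad 
D^c=\sum_j\beta^c_j\big(\Phi^{S}_{\max}(\beta^c_j)-\Phi^{S}_{\max}(\alpha^c_j)\big).$$
In [9] weights above $\beta$ are treated as having probability zero. We keep their contribution,
$$\tau_A=\sum_{i\in A}\mathbb E\big[\chi_i\mathbb 1_{\{\chi_i>\beta\}}\big].$$

**Proposition 3.3.** *With $\varepsilon=\rho\delta+\rho\tilde p\,\tau_{\bar S}+d\,\tau_S$, we have*
$$F(S)>\sum_{i\in S}(r_i-\rho)\mu_i+(\rho-d)\,\mathbb E\big[[X-c]^+\big]+\rho\,(c-\tilde pD)-dD^c-\varepsilon. \tag{2}$$
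*If almost surely $W\ge c$ and all weights are at most $\beta$, then $\varepsilon=0$ and (2) is the inequality of [9, Proposition 4.6].*

*Proof.* When $M_A$ lies in an interval of the partition, round it up to the right endpoint. When $M_A>\beta$, bound it by $\sum_{i\in A}\chi_i\mathbb 1_{\{\chi_i>\beta\}}$. Since $g_A\le M_A$, and since $X>c$ implies $M_S>c/|S|>0$, we obtain
$$\mathbb E[g_{\bar S}]\le\mathbb E[M_{\bar S}]\le D+\tau_{\bar S},\qquad
\mathbb E\big[\mathbb 1_{\{X>c\}}g_S\big]\le\mathbb E\big[\mathbb 1_{\{M_S>c/|S|\}}M_S\big]\le D^c+\tau_S .$$
Insert these in Proposition 3.2 and use $[c-X]^+=[X-c]^++c-X$. □

**Remark:** For normal weights every term of (2) is explicit. Indeed, $X$ and $W$ are then normal. If $Z$ is normal with mean $\mu$ and standard deviation $\sigma>0$, and $z=(t-\mu)/\sigma$, then
$$\mathbb E\big[[t-Z]^+\big]=\sigma\big(z\Phi(z)+\varphi(z)\big),\qquad 
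\mathbb E\big[Z\mathbb 1_{\{Z>t\}}\big]=\mu\big(1-\Phi(z)\big)+\sigma\varphi(z),$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. In particular, $\tau_A\to0$ as $\beta\to\infty$.

### 3.3 Lower bound for similar items

The similarity assumption of [9], in the form in which it is used there, is that for some $k\ge2$,
$$\chi_i\le k\chi_j\quad\text{almost surely, for all } i\ne j. \tag{$*$}$$
As Kosuch and Lisser point out, nondegenerate normal weights satisfy it only approximately. The next proposition concerns distributions for which it holds exactly.

**Proposition 3.4.** *Under assumption $(*)$,*
$$
\begin{aligned}
F(S)>\ &\sum_{i\in S}r_i\mu_i+\rho\left(\mathbb E\big[[c-X]^+\big]-\tilde p\,(k-1)\frac{\sum_{i\in\bar S}\mu_i}{|\bar S|}\right)\\
&-d\left(\Big(1+\frac{k-1}{|S|}\Big)\mathbb E\big[[X-c]^+\big]+\frac{c\,(1-\tilde p)(k-1)}{|S|}\right)-\rho\delta .
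\end{aligned}\tag{3}
$$
*If $W\ge c$ almost surely, then $\delta=0$ and (3) is the inequality of [9, Proposition 4.15], made strict. The case $k=2$ gives [9, Proposition 4.14].*

*Proof.* The weights are almost surely nonnegative, because $\chi_i\le k\chi_j\le k^2\chi_i$ for $j\neq i$. Hence $M_A\le km_A$ and
$$g_A\le(k-1)\,m_A\le\frac{k-1}{|A|}\sum_{i\in A}\chi_i .$$
Insert this in Proposition 3.2 for $A=\bar S$ and $A=S$, and use $\mathbb E[\mathbb 1_{\{X>c\}}X]=\mathbb E\big[[X-c]^+\big]+c(1-\tilde p)$. □

## 4 The correction term

The proof is complete. This section shows that the term $\rho\delta$ is required by the statements and is not a cost of the simpler argument.

### 4.1 A correction is necessary

Take two independent weights, uniform on $[1,3/2]$, with $c=10$, $S=\{1\}$ and $\bar r_1=\bar r_2=\rho$. Then $\tilde p=1$, the weights are at most $\beta=3/2$, and $(*)$ holds with $k=2$. The second item always fits, so
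$$F(S)=r_1\mu_1+\tfrac54\rho .$$
The lower bounds asserted in Propositions 4.6, 4.14 and 4.15 of [9] have the form $V(u,0)$ with $u\le 3/2$. Each is therefore at least
$$r_1\mu_1+\rho\big(10-\tfrac54-\tfrac32\big)=r_1\mu_1+\tfrac{29}{4}\rho>F(S).$$

The failure does not depend on this choice of distribution. Fix the weight distributions (normal ones included), the set $S$, the number $k$ and the partition of $(-\infty,\beta]$, and let $c\to\infty$. Then $\tilde p\to1$ and $F(S)$ stays bounded. The uncorrected bounds equal $\rho c+O(1)$, while $\delta=c+O(1)$. So the coefficient $\rho$ of $\delta$ in (2) and (3) cannot be replaced by any smaller constant.

### 4.2 When the correction can be dropped

Suppose that the weights are positive. Let $G=M_{\bar S}$ for general items and $G=(k-1)m_{\bar S}$ under $(*)$. The argument of [9] rests on the assertion that, in an underload, the optimal second-stage decision leaves less than $G$ unused (inequality (8) there and, for $k=2$, Lemma 4.7). Every decision leaves at least $c-W$ unused, so this assertion requires
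$$c-W<G\quad\text{in almost every underload.} \tag{4}$$

Condition (4) is also enough for our proof. In an underload, the greedy rule ends with $c-L<g_{\bar S}\le G$ or with $L=W$. Under (4), both outcomes give $\mathcal Q>\rho(c-X-G)$. In an overload some item is always refused, so $\mathcal Q>d(c-X-g_S)$. As $G$ is independent of $X$, taking expectations gives
$$F(S)>V\Big(\mathbb E[G],\ \mathbb E\big[\mathbb 1_{\{X>c\}}g_S\big]\Big).$$
The proofs of Propositions 3.3 and 3.4 estimate $\mathbb E[g_{\bar S}]$ only by way of $\mathbb E[G]$. Thus, for positive weights satisfying (4), the corresponding bound (2) or (3) holds with the term $\rho\delta$ deleted.

## 5 Conclusion

The lower bounds of Kosuch and Lisser for general and for similar items both follow, in corrected form, from the pointwise inequality (1). That inequality comes from one greedy pass with the lightest item last. The correction $\rho\delta$ accounts for capacity that the items cannot fill even when taken together. It does not depend on $S$, so subtracting it does not change which of the first-stage decisions considered here has the best lower bound.
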